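# The Deterministic Query Complexity of Orthogonal Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Song, Woodruff and Zhang (NIPS 2016) used importance sampling to decompose a noisy symmetric orthogonal tensor while leaving most of it unread. We determine how far one can go without sampling. Fix the order $p\ge3$, the rank and a bound on the condition number, and let the noise have spectral norm at most $\epsilon$. We prove that a deterministic algorithm recovering the eigenvectors and eigenvalues to error $\delta$, where $C\epsilon\le\delta\le1/20$, must read

$$\Omega\Big(n+n^p\epsilon^{2-2/p}+n^p\,\frac{\epsilon^2}{\delta^2}\log^2\frac{\delta}{\epsilon}\Big)$$

entries. We match this up to a constant factor when the eigenvalues are positive and either $p$ is even or the rank is at most two. For every other fixed order, rank and sign pattern we match it up to an additive $O(n^2)$. No incoherence is assumed. For example, at order three, rank at most two, noise $1/n$ and constant accuracy, the answer is $\Theta(n^{5/3})$. The logarithm is caused by the eigenvalues alone, so at high accuracy they are harder to estimate than the eigenvectors. Our upper bounds count queries and do not bound running time.

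## 1 Introduction

Many estimators for latent variable models end by writing a symmetric tensor as a sum of orthogonal rank-one terms [1]. This decomposition is stable under noise of small spectral norm [2, 10]. Its input is large, however: an order-$p$ tensor in dimension $n$ has $n^p$ entries.

Sketching speeds up the tensor power method after one pass over the input [12, 5]. Song, Woodruff and Zhang [11] removed that pass. They read a few entries to bound the norms of the slices, and then sample entries at random in each power iteration. They obtain time $O(n^{p-\alpha})$, for some $\alpha>0$, for even order, for order three and rank at most two, and for order three with bounded slice norms.

We ask how much of this saving is due to randomness. A deterministic algorithm faces an adversary who knows which entries it will read. The adversary can move the signal away from those entries and spend the entire noise budget on them. We show that a sublinear number of queries still suffices, and we find the optimal number.

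### 1.1 Our Contributions

Fix $p\ge3$, $k\ge1$ and $\kappa\ge2$. A *signal* is a tensor $\mathbf T^*=\sum_{l=1}^k\lambda_lv_l^{\otimes p}$ with orthonormal $v_l\in\mathbb R^n$ and $1\le|\lambda_l|\le\kappa$. The input is $\mathbf T=\mathbf T^*+\mathbf E$, where $\mathbf E$ is symmetric and has spectral norm at most $\epsilon>0$. An algorithm knows these parameters and reads entries adaptively. It must output pairs $(\hat\lambda_l,\hat v_l)$ with

$$\|\hat v_l-v_l\|\le\delta,\qquad|\hat\lambda_l-\lambda_l|\le\eta,$$

up to reordering and the symmetry $(\lambda,v)\mapsto((-1)^p\lambda,-v)$. Throughout, $n$ is sufficiently large and $C_0\epsilon\le\delta,\eta\le1/20$ for a large constant $C_0$. Define

$$N=n+n^p\Big(\epsilon^{2-2/p}+\frac{\epsilon^2}{\delta^2}+\frac{\epsilon^2}{\eta^2}\ln^2\frac\eta\epsilon\Big).$$

We show that every deterministic algorithm needs $\Omega(N)$ queries, and that $O(N+n^2)$ always suffice. If the eigenvalues are positive and either $p$ is even or $k\le2$, then $O(N)$ suffice. At fixed rank and condition number, this covers the signals in Theorems 8 and 9 of [11]. At the noise level $\epsilon=\Theta(n^{-(p-1)/2})$ of that work, and constant accuracy, $N=\Theta(n^{2-1/p})$.

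**Finding a Component:** Split the coordinates into blocks of size $m$. A rank-one signal has norm at least $(m/n)^{p/2}$ on some diagonal block. It therefore becomes visible at $m\approx n\epsilon^{2/p}$, at a cost of $nm^{p-1}\approx n^p\epsilon^{2-2/p}$ queries. We prove that no arrangement of queries does better. A constant factor more queries already gives eigenvector error $O(\epsilon^{1/p})$, so the optimal error drops abruptly at this point.

**Eigenvalues:** The adversary can increase an eigenvalue and hide the change by shrinking the eigenvector on frequently queried coordinates. Shrinking each coordinate by a small power of its query count gains a logarithmic factor. Our algorithm matches this factor by a form of repeated squaring. Both this logarithm and the term $n^p\epsilon^{2-2/p}$ are costs of determinism: a randomized algorithm avoids them on a class that contains all our rank-one hard instances (Proposition 10).

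**Sign Cancellations:** At odd order the components can cancel on diagonal blocks, which is the obstacle identified in [11]. We handle every fixed rank by reading off-diagonal boxes at many scales. Their total size is a convergent series, so no logarithm is lost.

**Asymmetric Tensors:** The result of [11] for asymmetric tensors with bounded slice norms has no deterministic analogue. Answer $0$ to the first $n^p/4$ queries. At least half of the first-mode fibers still have $n/2$ or more unread entries. Each gives a noiseless input $x\otimes e_{j_2}\otimes\cdots\otimes e_{j_p}$, where $x$ is the flat unit vector on the unread positions. These inputs are mutually orthogonal, agree with every answer, and have squared slice norms at most $2/n$.

**Limitations:** Our algorithms solve feasibility problems between queries, and we do not claim that this can be done efficiently. We have not optimized the dependence on $k$ and $\kappa$. For odd $p$ and $k\ge3$ our bounds match only when $N=\Omega(n^2)$. For $p=3$ this holds, for example, whenever $\epsilon\ge n^{-3/4}$.

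**Previous Algorithms:** The closest work is [11], from which we take the idea of locating the signal through entries with repeated indices. The adaptive completion methods of [8, 7] are randomized and assume incoherence, and the adaptive lower bound in [8] is the parameter count $\Omega(nk)$. Recovering a low-rank tensor from fibers through a small subtensor is a known technique; see [13]. Expanders give deterministic query sets for approximating bounded matrices [4] and for tensor completion [6]. Those guarantees depend on entrywise bounds, which we do not assume. We know of no earlier tight deterministic bound for the present problem.

**Notation** We write $\|\mathbf A\|=\sup|\mathbf A(x_1,\dots,x_p)|$, the supremum being over unit vectors. The restriction of $\mathbf A$ to the *box* $S_1\times\dots\times S_p$ is $\mathbf A[S_1,\dots,S_p]$, and $\mathbf A[S]=\mathbf A[S,\dots,S]$. Let $V=[v_1,\dots,v_k]$, and let $V_S$ consist of its rows in $S$. The *mass* of $S$ is $\mu(S)=\|V_S\|_F^2$, so the total mass is $k$. The $k$-th singular value is $\sigma_k$. Constants in $O,\lesssim,\asymp$ depend only on $p,k,\kappa$ unless stated otherwise.

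## 2 Main Results

We begin with an inequality for sparse tensors and derive the lower bound from it. We then show that a suitable small set of coordinates, called an anchor, yields the eigenvectors and eigenvalues. The main theorem follows from three ways of finding an anchor, which are proved in Section 3.

**A norm bound for sparse tensors.** Let $\Omega\subseteq[n]^p$ be closed under permuting the indices, and let $d_i$ count its tuples with first index $i$. Let $P_\Omega$ set all entries outside $\Omega$ to zero. Put $\alpha=1/(2p-2)$. The following is a tensor form of the Schur test.

**Lemma 1.** *If $\mathbf A$ is supported on $\Omega$, then $\|\mathbf A\|\le\max_{e\in\Omega}|\mathbf A_e|\,(d_{e_1}\cdots d_{e_p})^\alpha$.*

*Proof.* Fix unit vectors $x_1,\dots,x_p$. For $e\in\Omega$ put $b_a(e)=x_a(e_a)^2/d_{e_a}$ and $b_0(e)=\prod_{a=1}^px_a(e_a)^2$. Each of these $p+1$ functions has sum at most $1$ over $\Omega$. Since $1-p\alpha\ge0$ and $\alpha+(1-p\alpha)=1/2$, Hölder's inequality gives

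$$\sum_{e\in\Omega}\prod_{a=1}^p|x_a(e_a)|\,d_{e_a}^{-\alpha}=\sum_{e\in\Omega}b_0(e)^{1-p\alpha}\prod_{a=1}^pb_a(e)^\alpha\le1.\qquad\blacksquare$$

**Theorem 2** (Lower bound). *For every $k\le n/2$, every deterministic algorithm needs $\Omega(N)$ queries, even for positive eigenvalues. The constant depends only on $p$. For $k=1$ this holds under the promise $\|v_1\|_\infty\le3/\sqrt n$.*

*Proof.* It suffices to treat $k=1$, since we can place $k-1$ known components on $k-1$ separate coordinates. Suppose the algorithm makes at most $qn^p/p!$ queries on every valid input. In each part below, $\Omega$ consists of its queries and their permutations, so $|\Omega|\le qn^p$.

*The terms $n$ and $n^p\epsilon^{2-2/p}$.* Answer $0$ until the algorithm stops or exhausts its budget. At least $n/2$ coordinates have $d_i\le2qn^{p-1}$. Let $v$ be the flat unit vector on any $\lfloor n/4\rfloor$ of them, and let $\mathbf E=-P_\Omega v^{\otimes p}$. Then $v^{\otimes p}+\mathbf E$ agrees with every answer, and Lemma 1 gives

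$$\|\mathbf E\|\le(3/\sqrt n)^p(2qn^{p-1})^{p\alpha}=3^p(2q)^{p/(2p-2)}.$$

Moreover, $\mathbf E=0$ if $2qn^{p-1}<1$. So the input is valid unless $q\gtrsim\max\{n^{1-p},\epsilon^{2-2/p}\}$. If it is valid, two disjoint supports give orthogonal eigenvectors with the same output, a contradiction.

*The eigenvector term.* In the remaining two parts, answer according to $v^{\otimes p}$ with $v=n^{-1/2}(1,\dots,1)$. Choose a unit vector $h\perp v$ with $\|h\|_\infty\le2/\sqrt n$, and put $v'=v\cos3\delta+h\sin3\delta$. Then $\|v'\pm v\|>2\delta$.

The tensor $\mathbf E=P_\Omega(v^{\otimes p}-v'^{\otimes p})$ has entries $O(\delta n^{-p/2})$, so $\|\mathbf E\|\le\|\mathbf E\|_F\lesssim\delta\sqrt q$. The input $v'^{\otimes p}+\mathbf E$ produces the same answers as $v^{\otimes p}$, so it must be invalid. Hence $q\gtrsim\epsilon^2/\delta^2$.

*The eigenvalue term.* Put $\rho=\eta/\epsilon$ and suppose that $q=c\rho^{-2}\ln^2\rho$ for a small constant $c$. Since $\ln^2\rho\le\rho$, we have $L:=\ln(1/q)\ge\max\{\ln\rho,2p\}$. Define

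$$\gamma=\frac{6\eta}L,\qquad t_i=1+\frac{d_i}{qn^{p-1}},\qquad x_i=\frac{t_i^{-\gamma}}{\sqrt n},\qquad\mathbf T'=q^{-\gamma}x^{\otimes p}.$$

The $t_i$ have average at most $2$, so $2^{-\gamma}\le\|x\|\le1$ by Jensen's inequality. The eigenvalue of $\mathbf T'$ is $e^{6\eta}\|x\|^p\in[1+3\eta,2]$, and its eigenvector satisfies the promise. No output is correct for both $\mathbf T'$ and $v^{\otimes p}$. It remains to prove $\|P_\Omega(\mathbf T'-v^{\otimes p})\|\le\epsilon$.

For a tuple $e$ put $s_e=q\,t_{e_1}\cdots t_{e_p}\ge q$. The mean value theorem gives

$$|\mathbf T'_e-n^{-p/2}|=n^{-p/2}|s_e^{-\gamma}-1|\le2\gamma n^{-p/2}|\ln s_e|.$$

We split $\Omega$ into two parts.

- Where $s_e\ge1$, we use $\ln^2s_e\le s_e$ and $\sum_{e\in[n]^p}s_e\le q(2n)^p$. This part has Frobenius norm $O(\gamma\sqrt q)$.
- Where $s_e<1$, we use $(d_{e_1}\cdots d_{e_p})^\alpha\le\sqrt{qn^p}\,s_e^\alpha$. The function $s^\alpha|\ln s|$ is bounded on $(0,1)$, so by Lemma 1 this part has spectral norm $O(\gamma\sqrt q)$.

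Finally, $\gamma\sqrt q\le6\sqrt c\,\epsilon$. A small enough $c$ gives the contradiction. ∎

**Stability.** Call a signal *consistent* if, together with some admissible noise, it explains all entries read so far. The true signal is always consistent. Two consistent signals differ by at most $2\epsilon$ in spectral norm on any box that has been read.

We need a version of Jennrich's uniqueness argument (see [9]) that assumes no bound on the competing factors.

**Lemma 3.** *Let $\mathbf D=\sum_{l\le k}\lambda_l\,u_l^1\otimes\dots\otimes u_l^p$, with orthonormal factors in each mode and $1\le|\lambda_l|\le\kappa$. Let $\mathbf D'$ be any sum of $k$ rank-one terms with $\|\mathbf D-\mathbf D'\|\le\zeta$, where $\zeta$ is below a small constant. After reordering, corresponding terms differ by $O(\zeta)$ in Frobenius norm.*

*Proof.* The difference lies in a tensor product of spaces of dimension at most $2k$, so its Frobenius norm is $O(\zeta)$. Merge modes $3,\dots,p$, and write $\mathbf D=\sum\lambda_lu_l\otimes u_l'\otimes u_l''$ and $\mathbf D'=\sum a_l\otimes b_l\otimes c_l$.

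Choose a unit vector $x_l\in\operatorname{span}(u_1,\dots,u_k)$ orthogonal to every $a_j$ with $j\ne l$. The matrix $\mathbf D'(x_l,I,I)$ is a multiple of $b_lc_l^\top$. It is within $O(\zeta)$ of $\sum_j\lambda_j\langle u_j,x_l\rangle u_j'u_j''^\top$, which has Frobenius norm at least $1$. By the Eckart–Young theorem, all these coefficients except one, with index $\pi(l)$, are $O(\zeta)$. After moving a scalar into $a_l$,

$$b_lc_l^\top=u'_{\pi(l)}u''^\top_{\pi(l)}+O(\zeta).$$

We claim that $\pi$ is a permutation. Let $\bar b_l=(\langle b_l,u_j'\rangle)_j$, $\bar c_l=(\langle c_l,u_j''\rangle)_j$ and $x=\sum_ju_j/\lambda_j$. The $k\times k$ matrix $G=\sum_l\langle a_l,x\rangle\bar b_l\bar c_l^\top$ equals $I+O(\zeta)$. Hence $B=[\bar b_1,\dots,\bar b_k]$ is invertible, and

$$P_l:=\langle a_l,x\rangle\,\bar b_l\bar c_l^\top G^{-1}=Be_le_l^\top B^{-1}.$$

This matrix has trace one and is a multiple of $e_{\pi(l)}e_{\pi(l)}^\top+O(\zeta)$. It therefore equals $e_{\pi(l)}e_{\pi(l)}^\top+O(\zeta)$. The claim follows from $\sum_lP_l=I$.

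Reorder so that $\pi$ is the identity. The tensors $b_l\otimes c_l$ are nearly orthonormal, so $\|a_l\|=O(1)$. Replacing them by $u_l'\otimes u_l''$ changes $\mathbf D'$ by $O(\zeta)$, which gives $a_l=\lambda_lu_l+O(\zeta)$. ∎

**Eigenvectors from an anchor.** For $\theta\in(0,1]$, a *$\theta$-anchor* is a set $S$ with $|S|\lesssim\theta n$ and $\sigma_k(V_S)\gtrsim\sqrt\theta$. It has a *dual matrix* $W\in\mathbb R^{n\times k}$, supported on the rows in $S$, with $V^\top W=I$ and $\|W\|\lesssim\theta^{-1/2}$. Put

$$\Delta=\epsilon\,\theta^{-(p-1)/2}.$$

**Lemma 4.** *Suppose $S$ is a $\theta$-anchor, the box $[n]\times S^{p-1}$ has been read, and $\Delta$ is below a small constant. Then the eigenvectors of every consistent signal $\hat{\mathbf T}$ have error $O(\Delta)$.*

*Proof.* The tensor $\mathbf T^*(I,W,\dots,W)=\sum_l\lambda_lv_l\otimes e_l^{\otimes(p-1)}$ is within $O(\Delta)$ of $\hat{\mathbf T}(I,W,\dots,W)$. Apply Lemma 3 and contract the last $p-1$ modes of the $l$-th terms with $e_l$. This shows that a multiple of $\hat v_l$ is within $O(\Delta)$ of $\lambda_lv_l$. ∎

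**Eigenvalues by repeated squaring.** Pad the tensor with zeros so that $n$ is a power of two. For the deterministic algorithm we take $\theta=2^{-M}\in[1/n,1/2]$ and assume

$$\epsilon\le c_0\theta^{p/2},\qquad\text{equivalently}\qquad\Delta\le c_0\sqrt\theta.\tag{1}$$

The small constant $c_0$ is chosen after the implied constants in the arguments that use (1).

**Lemma 5.** *Under (1) and the hypotheses of Lemma 4, a further $O(n^p\theta^{p-1})$ queries ensure that every consistent signal has eigenvalue error $O(M\Delta)$.*

*Proof.* We first construct a $2^{-s}$-anchor $S_s$ for each $s=0,\dots,M$, by the standard maximum-volume argument (see [3]). Let $\tilde V$ be the eigenvector matrix of a consistent signal. Split $[n]$ into $2^s$ equal parts. Among unit vectors that are each supported on one part, choose $x_1,\dots,x_k$ maximizing $|\det[\tilde V^\top x_1,\dots,\tilde V^\top x_k]|$. Let $S_s$ be the union of their parts.

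For every unit $z\in\mathbb R^k$, some unit $x$ supported on one part has $\langle\tilde Vz,x\rangle\ge2^{-s/2}$. By Cramer's rule, $\tilde V^\top x$ is a combination of the $\tilde V^\top x_j$ with coefficients in $[-1,1]$. Hence $\sigma_k(\tilde V_{S_s})\ge2^{-s/2}/k$. By Lemma 4 and (1), $\sigma_k(V_{S_s})\ge2^{-s/2}/(2k)$.

Write $\langle a,b,c\rangle$ for the box $S_a\times S_b\times S_c\times S_M^{p-3}$, and call $a+b+c-2M$ its *excess*. A box of excess $j$ has $O(2^{-j}n^p\theta^{p-1})$ entries. Put

$$r=\lceil\log_2M\rceil,\qquad s_i=\lceil M2^{i-r}\rceil,\qquad t_i=M-s_i+\lfloor i/2\rfloor.$$

Then $s_0=1$, $s_r=M$, $s_{i+1}\in\{2s_i-1,2s_i\}$ and $0\le t_i\le M$. Read the boxes

$$\langle0,M,M\rangle,\quad\langle1,M,M\rangle,\quad\text{and}\quad\langle s_i,t_i,M\rangle,\ \ \langle s_{i+1},t_i,t_i\rangle\quad(0\le i<r).$$

The two boxes of step $i$ have excess between $i/2-2$ and $i$. The total cost is therefore $O(n^p\theta^{p-1})$.

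Let $\hat{\mathbf T}$ be a signal that is still consistent, with order and signs chosen as in Lemma 4. Fix $l$, and let $w_s$ be the $l$-th column of the dual matrix of $S_s$. Then

$$\langle\hat v_j,w_s\rangle=\mathbb 1[j=l]+O(2^{s/2}\Delta).$$

By (1), $f(s)=\ln\langle\hat v_l,w_s\rangle$ is well defined, and $f(0)=O(\Delta)$.

Consider one of the boxes read, $S_{a_1}\times\dots\times S_{a_p}$, and put $Z=2^{(a_1+\dots+a_p)/2}$. Evaluating both signals at $(w_{a_1},\dots,w_{a_p})$ gives

$$\hat\lambda_l\,e^{f(a_1)+\dots+f(a_p)}=\lambda_l+O(\epsilon Z)+O(\Delta^pZ),$$

where the last term accounts for the components $j\ne l$. By (1), $\epsilon Z\le c_0$ and $\Delta^p=\epsilon(\epsilon\theta^{-p/2})^{p-1}\le\epsilon$. So $\hat\lambda_l/\lambda_l>0$, and we may take logarithms. For each box $\langle a,b,c\rangle$ that was read, with excess $j$,

$$\ln(\hat\lambda_l/\lambda_l)+f(a)+f(b)+f(c)+(p-3)f(M)=O(2^{j/2}\Delta).\tag{2}$$

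The first two boxes give $f(1)=O(\Delta)$. Now add (2) for $\langle s_{i+1},t_i,t_i\rangle$ and $\langle0,M,M\rangle$, and subtract twice (2) for $\langle s_i,t_i,M\rangle$. The result is

$$f(s_{i+1})=2f(s_i)+O(2^{i/2}\Delta).$$

Thus $|f(M)|\lesssim2^r\Delta\,(1+\sum_i2^{-i/2})\lesssim M\Delta$. Substituting this into (2) for $\langle0,M,M\rangle$ proves the lemma. ∎

> **Algorithm 1** Deterministic decomposition with parameter $\theta$
>
> 1. Find a $\theta$-anchor $S$ using Theorem 7, 8 or 9.
> 2. Read $[n]\times S^{p-1}$.
> 3. Construct $S_0,\dots,S_M$ and read the boxes of Lemma 5.
> 4. Return any consistent signal.

**Theorem 6** (Main). *Fix $p\ge3$, $k\ge1$ and $\kappa\ge2$, and let $C_0\epsilon\le\delta,\eta\le1/20$. The deterministic query complexity is $\Omega(N)$ and $O(N+n^2)$. It is $\Theta(N)$ if the eigenvalues are promised to be positive and either $p$ is even or $k\le2$.*

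*Proof.* The lower bound is Theorem 2. For the upper bound, let $\theta$ be the smallest power of two that is at least

$$\max\Big\{\frac1n,\ C\epsilon^{2/p},\ C\Big(\frac\epsilon\delta\Big)^{2/(p-1)},\ C\Big(\frac\epsilon\eta\ln\frac\eta\epsilon\Big)^{2/(p-1)}\Big\}.$$

Then $n^p\theta^{p-1}\lesssim N$. If $\theta\ge1$, read everything and return a consistent signal. Its error is $O(\epsilon)$ by Lemma 3, which suffices for large $C_0$.

Otherwise $M\lesssim\ln(\eta/\epsilon)$. For large $C$, condition (1) holds and the errors in Lemmas 4 and 5 are at most $\delta$ and $\eta$. The next three theorems bound the cost of step 1. ∎

**Theorem 7** (Even order or rank one). *Assume (1). If $k=1$, or if $p$ is even and all $\lambda_l>0$, a $\theta$-anchor can be found with $O(n^p\theta^{p-1})$ queries.*

**Theorem 8** (Rank two). *Assume (1). If $p$ is odd and $k=2$, a $\theta$-anchor can be found with $O(n^p\theta^{p-1})$ queries.*

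**Theorem 9** (Any rank and signs). *Assume (1). A $\theta$-anchor can always be found with $O(n^p\theta^{p-1}+n^2)$ queries.*

The term $n^2$ cannot be dropped for arbitrary signs. For even $p$, the signal $((e_i+e_j)/\sqrt2)^{\otimes p}-((e_i-e_j)/\sqrt2)^{\otimes p}$ is nonzero only on tuples whose set of indices is $\{i,j\}$. Each answer of $0$ therefore rules out at most one pair.

**Comparison with randomized algorithms.** Under the promise in Theorem 2, random anchors remove the term $n^p\epsilon^{2-2/p}$ and the logarithm.

**Proposition 10.** *If $k=1$, $\|v_1\|_\infty\le3/\sqrt n$ and $\eta=\delta$, a randomized algorithm succeeds with probability $0.9$ using $O(n+n^p\epsilon^2/\delta^2)$ queries.*

*Proof.* Write $v=v_1$. Include each coordinate in $S$ independently with probability $\theta\ge C/n$. By Chebyshev's inequality, $|S|\le2\theta n$ and $\|v_S\|^2\ge\theta/2$ with probability $0.98$. With $\theta=C\max\{1/n,(\epsilon/\delta)^{2/(p-1)}\}$, Lemma 4 gives $\|\hat v-v\|\le c\delta$, where $c$ is small when $C$ is large.

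Draw a fresh $S$ with $\theta=C\max\{1/n,(\epsilon/\delta)^{2/p}\}$. By Markov's inequality, $\|(\hat v-v)_S\|\le10c\delta\sqrt\theta$ with probability $0.99$. Then $w=\hat v_S/\|\hat v_S\|^2$ satisfies $\langle v,w\rangle=1+O(c\delta)$ and $\|w\|\lesssim\theta^{-1/2}$. So $\mathbf T(w,\dots,w)$ is within $\delta$ of $\lambda_1$, and computing it takes $|S|^p$ queries. If either value of $\theta$ exceeds $1$, read the whole tensor instead. ∎

## 3 Finding an Anchor

Throughout this section we assume (1). We split $[n]$ into $1/\theta$ *blocks* of $m=\theta n$ consecutive coordinates. The budget $O(n^p\theta^{p-1})=O(m^p/\theta)$ pays for $O(1/\theta)$ boxes with sides of size $O(m)$.

We use three immediate facts. Every set $S$ supports a unit vector $w$ with $\|V^\top w\|^2\ge\mu(S)/k$, and

$$\|\mathbf T^*(I,w,\dots,w)\|\asymp\|V^\top w\|^{p-1},\qquad|\mathbf T^*(w_1,\dots,w_p)|\le\kappa\prod_a\|V^\top w_a\|.\tag{3}$$

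### 3.1 Light Blocks and Even Order

Call a set *heavy* if its mass exceeds $\theta$, and *light* otherwise.

**Splitting.** We use the familiar device of splitting heavy rows. Replace each block $a$ by $r_a\ge1$ copies, each scaled by $r_a^{-1/2}$. This is an isometric embedding of $\mathbb R^n$, so it preserves the eigenvalues, orthogonality and the norm of the noise. A query to the new tensor costs one query to the old one. Each copy of $a$ has mass $\mu(a)/r_a$.

We keep $m$ and $\theta$ fixed when we split. If a set $R$ of new coordinates comes from the set $S$ of original ones, then $V_R^\top V_R\preceq V_S^\top V_S$. It therefore suffices to find an anchor after splitting.

**Lemma 11.** *Suppose there are at most $A/\theta$ blocks and the heavy blocks have total mass at most $1/8$. Then a $\theta$-anchor can be found with $O(m^p/\theta)$ queries. The constants may depend on $A$.*

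*Proof.* We first show that there are families $\mathcal A_1,\dots,\mathcal A_k$, each of $\Omega(1/\theta)$ blocks, such that any choice of one block from each family forms an anchor. Put $c=(4Ak)^{-k/2}$.

Suppose $x_1,\dots,x_{j-1}\in\mathbb R^k$ have been chosen, and let $z$ be a unit vector orthogonal to them. Light blocks $a$ with $\|V_az\|^2\ge\theta/(4A)$ carry at least half of $\|Vz\|^2=1$, so there are at least $1/(2\theta)$ of them. Each supports a unit vector $w_a$ such that $\xi_a=V^\top w_a/\sqrt\theta$ satisfies $\|\xi_a\|\le1$ and $\langle\xi_a,z\rangle\ge(4A)^{-1/2}$. By covering the unit ball, a constant fraction of the $\xi_a$ lie within $c/(2\sqrt k)$ of one of them. Call that one $x_j$, and let $\mathcal A_j$ be the corresponding blocks.

The matrix $[x_1,\dots,x_k]$ has determinant at least $(4A)^{-k/2}$ in absolute value, so its least singular value is at least $c$. Hence the union $R$ of one block from each family satisfies

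$$\sigma_k(V_R)\ge c\sqrt\theta/(2\sqrt k).\tag{4}$$

There is a fixed list of $O(1/\theta)$ $k$-tuples of blocks that meets every product of $k$ families of this size. Indeed, there are at most $2^{kA/\theta}$ such products, and a random tuple lies in each with constant probability. Read $\mathbf T[R]$ for the union $R$ of each listed tuple. Return a listed $R$ for which some consistent signal $\mathbf T'$ satisfies (4). The true signal shows that one exists.

Let $W$ be the dual matrix of $R$ for $\mathbf T'$. The tensors $\sum_l\lambda_l'e_l^{\otimes p}$ and $\sum_l\lambda_l(W^\top v_l)^{\otimes p}$ differ by $O(\epsilon\theta^{-p/2})=O(c_0)$. By Lemma 3, after reordering,

$$W^\top v_l=\pm|\lambda_l'/\lambda_l|^{1/p}e_l+O(c_0).$$

Thus $\sigma_k(W^\top V)\gtrsim1$, and $\sigma_k(V_R)\gtrsim\sqrt\theta$. ∎

*Proof of Theorem 7.* In these cases $|\mathbf T^*(w,\dots,w)|\asymp\|V^\top w\|^p$, so $\|\mathbf T^*[a]\|\asymp\mu(a)^{p/2}$. Read $\mathbf T[a]$ for every block and put $h_a=(\|\mathbf T[a]\|+\epsilon)^{2/p}$. Then $\mu(a)\lesssim h_a\lesssim\mu(a)+\theta$. Splitting with $r_a=\lceil Ch_a/\theta\rceil$ produces $O(1/\theta)$ blocks, all light. Apply Lemma 11. ∎

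### 3.2 Rank Two

*Proof of Theorem 8.* Since $p$ is odd, we may assume $\lambda_1,\lambda_2>0$. Put $y=\lambda_1^{1/p}v_1+\lambda_2^{1/p}v_2$ and $\nu(S)=\|y_S\|^2\lesssim\mu(S)$. For odd $p$ and $z\in\mathbb R^2$ we have $|z_1^p+z_2^p|\asymp|z_1+z_2|\,\|z\|^{p-1}$. Therefore

$$|\mathbf T^*(w,\dots,w)|\asymp|\langle y,w\rangle|\,\|V^\top w\|^{p-1},\qquad\|\mathbf T^*[S]\|^2\asymp F(S):=\nu(S)\mu(S)^{p-1}.\tag{5}$$

In the second estimate, the upper bound follows by polarization. For the lower bound, let $w_1$ and $w_2$ maximize the two factors over unit vectors on $S$. One of $w_1\pm w_2/2$ makes both factors at least a constant fraction of their maxima.

*A dominant set.* Start with $S=\emptyset$. Three times, read $\mathbf T[S\cup a]$ for all blocks $a$, and add a block that maximizes its norm. Some block has $\nu(a)\ge\theta$, and hence $F(a)\gtrsim\theta^p$. By (1), each step maximizes $F$ up to a constant factor.

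Let $a_1,a_2$ be the first two blocks chosen, let $S'=a_1\cup a_2$, and let $\nu_*,\mu_*$ be the maxima of $\nu,\mu$ over single blocks. Since $F(a_2)\lesssim F(a_1)$,

$$\max\{\nu_*\mu(a_1)^{p-1},\ \nu(a_1)\mu_*^{p-1}\}\lesssim F(S')\lesssim\max\{\nu(S')\mu(a_1)^{p-1},\ \nu(a_1)\mu(S')^{p-1}\}.$$

So $\nu(S')\gtrsim\nu_*$ or $\mu(S')\gtrsim\mu_*$. The third step then gives $F(S)\asymp\nu_*\mu_*^{p-1}$. In particular, $F(S\cup a)\lesssim F(S)$ for every block $a$.

*A second direction.* Read $\mathbf T[S\cup a]$ once more for all $a$. Let $u$ maximize $|\mathbf T(u,\dots,u)|$ over unit vectors on $S$. By (5), $\|V^\top u\|\asymp\sqrt{\mu_*}$. For a unit vector $w$ supported on one block, define

$$w'=w-\frac{\mathbf T(w,u,\dots,u)}{\mathbf T(u,\dots,u)}\,u,\qquad G(w)=|\mathbf T(u,w',\dots,w')|+|\mathbf T(w',\dots,w')|.$$

Return $S$ together with the block of a maximizer of $G$.

To see that this is an anchor, note that $\|w'\|=O(1)$, $\|V^\top w'\|\lesssim\sqrt{\mu_*}$ and $\mathbf T^*(w',u,\dots,u)=O(\epsilon)$. Let $z\in\mathbb R^2$ be a unit vector orthogonal to $V^\top\mathbf T^*(I,u,\dots,u)$. By (3), there is a scalar $t_w$ with

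$$V^\top w'=t_wz+O(\epsilon\mu_*^{-(p-1)/2}).$$

Let $d(w)$ be the distance from $V^\top w$, or equally from $V^\top w'$, to the line spanned by $V^\top u$. Since $\mu_*\ge\theta$, there are $b_1,b_2,b_3\ge0$, independent of $w$, with

$$G(w)=b_1|t_w|^{p-1}+b_2|t_w|^p+O(\epsilon),\qquad d(w)=b_3|t_w|+O(\Delta).$$

Comparing determinant and norm shows that the matrix $[V^\top u,V^\top w']$ has least singular value $\Omega(d(w))$.

Because $\sum_aV_a^\top V_a=I$, some $w_0$ has $d(w_0)\ge\sqrt\theta$. The singular value bound and (3) give $G(w_0)\gtrsim\theta^{p/2}$. By (1), a maximizer $w$ of $G$ has $|t_w|\ge|t_{w_0}|/2$, and so $d(w)\gtrsim\sqrt\theta$. The singular value bound, applied to this $w$, proves the theorem. ∎

### 3.3 Any Rank and Signs

Here the diagonal blocks may give no estimate of mass. We instead reduce the mass of the heavy blocks in a constant number of rounds.

**Lemma 12.** *Suppose there are at most $A/\theta$ blocks and every single coordinate is light. With $O(m^p/\theta)$ queries one can find a splitting into $O(1/\theta)$ blocks with the following property: if the total mass of the heavy blocks exceeded $1/8$, it decreases by at least $1/16$. The constants may depend on $A$.*

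*Proof.* An *interval of level $\ell$* is one of the $2^\ell$ equal dyadic parts of a block. All intervals below are of this kind.

*The queries.* Let $\gamma>0$ be a small constant. For $0\le g\le\ell\le\log_2m$, fix a list of pairs $(K,J)$, with $K$ of level $g$ and $J$ of level $\ell$. We require the list to meet $\mathcal K\times\mathcal J$ whenever both families have at least

$$t=\Big\lceil\frac{\gamma}{\theta(\ell+1)^2}\Big\rceil$$

members. Let $n_g\le n_\ell\le A2^\ell/\theta$ be the numbers of intervals at the two levels. A union bound over at most $(en_\ell/t)^{2t}$ pairs of families shows that a random list of length

$$\big\lceil3(n_gn_\ell/t)\ln(en_\ell/t)\big\rceil=O\big(2^{g+\ell}(\ell+1)^3/\theta\big)$$

works with positive probability. Read $K\times J^{p-1}$ for every listed pair. Each such box has $m^p2^{-g-(p-1)\ell}$ entries. Since $p\ge3$, the total is

$$O\Big(\frac{m^p}\theta\sum_{\ell\ge0}(\ell+1)^42^{-(p-2)\ell}\Big)=O(m^p/\theta).$$

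*The splitting.* Choose nonnegative weights $\pi$ on the coordinates, with total $k$, such that every listed pair satisfies

$$\|\mathbf T[K,J,\dots,J]\|\le\kappa\,\pi(K)^{1/2}\pi(J)^{(p-1)/2}+\epsilon.\tag{6}$$

Such weights exist, because $\pi=\mu$ works by (3). Let $\beta>0$ be a small constant, put $B=32k/\beta$, and split with $r_a=\max\{1,\lceil B\pi(a)/\theta\rceil\}$. This gives at most $(A+Bk)/\theta$ blocks. Call $a$ *missed* if $\mu(a)>B\pi(a)$. All copies of a block that is not missed are light.

Assume the heavy blocks have mass greater than $1/8$. Let $\ell^*$ be the last level whose heavy intervals have total mass greater than $1/8$, and let $H$ be the union of those intervals. Single coordinates are light, so $\ell^*<\log_2m$. The set $H$ lies inside heavy blocks, so it suffices to show that its part in missed blocks has mass at most $1/16$. Suppose otherwise. We will find a listed pair that violates (6).

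*Many intervals $J$ have too little weight.* The missed blocks have total weight at most $k/B=\beta/32$. Inside them, the maximal intervals with $\pi(J)\ge\beta\mu(J)$ are disjoint, so they have total mass at most $1/32$. Delete them from the missed part of $H$. Mass greater than $1/32$ remains.

Assign each remaining coordinate to the smallest heavy interval containing it. The coordinate lies in a light half of that interval, so each interval receives mass at most $2\theta$. We obtain at least $1/(64\theta)$ intervals, of levels at least $\ell^*$, with

$$\mu(J)>\theta,\qquad\pi(J)<\beta\mu(J).\tag{7}$$

Since $\sum_\ell(\ell+1)^{-2}<2$, some level $\ell\ge\ell^*$ contains at least $1/(128\,\theta(\ell+1)^2)$ of them.

By (3), each of these intervals supports a unit vector $w_J$ with $\mathbf T^*(I,w_J,\dots,w_J)=\rho_Jy_J$. Here $\rho_J\gtrsim\mu(J)^{(p-1)/2}$, and $y_J$ is a unit vector in the column space of $V$. Cover the unit sphere of that space. This gives a unit vector $y$ in it, and a family $\mathcal J$ containing a constant fraction of these intervals, with $\|y_J-y\|\le1/(4\sqrt k)$ for all $J\in\mathcal J$.

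*Many intervals $K$ detect them.* Put $\nu(i)=y_i^2$ if $y_i^2\ge\mu(i)/(4k)$, and $\nu(i)=0$ otherwise. Then $\nu\le\mu$, and $\nu$ has total at least $3/4$. Also $|(y_J-y)_i|\le\sqrt{\mu(i)}/(4\sqrt k)$, so $(y_J)_i^2\ge\nu(i)/4$. Hence, for every interval $K$ and every $J\in\mathcal J$,

$$\|\mathbf T^*[K,J,\dots,J]\|\ge c_1\,\nu(K)^{1/2}\mu(J)^{(p-1)/2},\tag{8}$$

where $c_1>0$ depends only on $p$ and $k$.

Delete the coordinates that lie in any of the following:

- a heavy interval of level $\ell^*+1$;
- an interval with $\pi(K)>8k\,\nu(K)$;
- a block with $\nu(a)\le\theta/(4A)$.

These deletions remove at most $1/8$, $1/8$ and $1/4$ from the total of $\nu$, respectively, so at least $1/4$ remains.

Assign each remaining coordinate to the smallest interval $K$ that contains it, has level at most $\ell^*$, and satisfies $\nu(K)>\theta/(4A)$. The half of $K$ containing the coordinate has $\nu\le\theta$, either by minimality or because it is a light interval of level $\ell^*+1$. So at least $1/(8\theta)$ intervals are used. Some level $g\le\ell^*\le\ell$ therefore contains a family $\mathcal K$ of at least $1/(8\theta(\ell+1))$ intervals with

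$$\nu(K)>\theta/(4A),\qquad\pi(K)\le8k\,\nu(K).\tag{9}$$

*The contradiction.* For small $\gamma$, both families have at least $t$ members, so some $(K,J)\in\mathcal K\times\mathcal J$ is listed. Combining (6)–(9) gives

$$\big(c_1-\kappa\sqrt{8k}\,\beta^{(p-1)/2}\big)\,\nu(K)^{1/2}\mu(J)^{(p-1)/2}\le2\epsilon.$$

Choose $\beta$ so that the first factor is at least $c_1/2$. Then $c_1\theta^{p/2}\le8\sqrt A\,\epsilon$, which contradicts (1). ∎

*Proof of Theorem 9.* Read the $n$ fibers $\mathbf T(I,e_i,\dots,e_i)$, at a cost of $n^2$ queries, and put

$$h_i=\big(\|\mathbf T(I,e_i,\dots,e_i)\|+\epsilon\big)^{2/(p-1)}.$$

By (1) and (3), $\mu(i)\lesssim h_i\lesssim\mu(i)+\theta$. Splitting with $r_a=\lceil C\max_{i\in a}h_i/\theta\rceil$ produces $O(1/\theta)$ blocks in which every coordinate is light.

Now apply Lemma 12 for $16k$ rounds. Splitting keeps coordinates light and never increases the total mass of the heavy blocks. That mass starts at no more than $k$, so it ends at no more than $1/8$. The number of rounds is constant, so there are still $O(1/\theta)$ blocks, and a single choice of $c_0$ works for all rounds. Lemma 11 then finds the anchor. ∎
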